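# The Price of Adaptivity for Distributionally-Constrained Adversaries with a Fixed Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard and Kpotufe characterized online learnability when instances are drawn from distributions in a class $\mathcal U$, separately for oblivious and adaptive adversaries. Their two models differ in two ways: whether the distributions may react to the past, and whether the benchmark function is chosen before or after the data. We determine how far the oblivious theory extends when the distributions are adaptive but the benchmark stays fixed. It extends to VC dimension 1 and fails at VC dimension 2: we construct a problem with $O(\log^2T)$ mistakes against oblivious adversaries in which adaptivity reduces every learner to guessing. For finite function classes $\mathcal F$, the price of adaptivity is doubly logarithmic. If $\mathcal F$ has VC dimension $d\ge2$ and oblivious mistake bound $m$, the worst-case number of mistakes is $d\cdot m\cdot\log\log|\mathcal F|$, up to logarithmic factors in the horizon. With a benchmark chosen in hindsight, the dependence on $|\mathcal F|$ can be exponentially worse.

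## 1 Introduction

Distributional constraints place online learning between its stochastic and worst-case versions [RST11]. A learner competes with a class $\mathcal F$ of binary classifiers, and each instance $x_t$ comes from a distribution that an adversary picks in a class $\mathcal U$. Blanchard and Kpotufe [BK25] gave two characterizations of the learnable pairs $(\mathcal F,\mathcal U)$. For oblivious adversaries and VC classes, a tree dimension called the $\epsilon$-dimension must be finite. For adaptive adversaries, a more demanding recursion on critical regions must terminate.

Two things change between these results. The adaptive adversary chooses its distributions after seeing earlier samples, and its benchmark function is also selected in hindsight. Many sequential problems have only the first feature: the labeling rule is fixed before the interaction, while the instances react to the past. This is the usual well-specified model [BRS24], and it is natural to ask whether the oblivious characterization already covers it.

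There is a reason to hope so. Adaptivity breaks uniform convergence by steering samples toward a function chosen after the fact, whereas martingale concentration still holds for any fixed function. We show that the extension nevertheless fails at VC dimension 2, and we quantify the failure with nearly matching bounds.

### 1.1 Formal Results Outline

**Learnability.** There is a countable class of VC dimension 2 and a distribution class for which oblivious adversaries force only $O(\log^2T)$ mistakes, while adaptive adversaries with a fixed target force $(T-1)/2$ (Theorem 1). No such separation exists at VC dimension 1 (Proposition 2).

**The Price of Adaptivity.** Consider pairs with VC dimension $d$, at most $N$ functions, and oblivious mistake bound $O(m)$. For large $N$, some such pair has fixed-target mistake bound
$$\Omega\left(\min\left(T,\ \frac{dm\log\log N}{\log d}\right)\right)\qquad\text{(Theorem 3)}.$$
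Every such pair has fixed-target mistake bound
$$O\big(dm\log T\,(\log\log N+\log T)\big)\qquad\text{(Theorem 4)}.$$
The upper bound has an agnostic counterpart.

**Implications.** On $n$-bit instances, the cost of adaptivity is logarithmic in $n$ with a fixed benchmark, and can be nearly linear in $n$ with a hindsight benchmark. Also, with a fixed target, the optimistic learner of [BK25] for VC dimension 1 has no analogue at VC dimension 2 (Proposition 6).

### 1.2 Related Works

**Constrained and Smoothed Adversaries.** The closest work is [BK25]. It separates its two models already at VC dimension 1, and Proposition 2 shows that this separation is due to the benchmark. Under smoothness, adaptivity does not affect the learnability of VC classes [HRS24], even if the base measure is unknown [BRS24, Bla25, VBRS26]. Blanchard, Shetty and Rakhlin [BSR26] identify the classes $\mathcal U$ under which all VC classes are learnable. Regret to a fixed benchmark under adaptive distributions is called oblivious regret in [Bla25]. For general pairs, the bounds on it that we know of come from the fully adaptive theory or from Hedge on a uniform cover. Both can be of order $\log|\mathcal F|$, up to factors of $\log T$, on problems that are trivial for oblivious adversaries.

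**Adaptivity in Other Statistical Models.** Adaptive sampling requires sample sizes governed by $\log|\mathcal F|$ or the Littlestone dimension [BY20, ABD+21]. Adaptive and oblivious corruptions of a batch sample are compared in [BV25, LPS26]. We are not aware of a doubly logarithmic price in these models.

**Techniques.** Our construction uses the symmetric polynomial shares of key predistribution [Blo84, BDH+92]. Mixing samples tied to the target with decoys follows the example of [BK25, Proposition 2], which has infinite VC dimension. Our upper bound uses a variant of the relaxed trees in [BK25, Appendix A], the truncation of density ratios [BP23], and Bayesian information arguments combined with the minimax theorem [RV16, BDKP15]. The new steps are a recursive re-encoding of the shares, which keeps the VC dimension bounded, and a chaining argument over doubly exponentially spaced density ratios.

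## 2 Formal Setup and Preliminaries

Logarithms and entropies are in base 2, and $\lesssim$ hides universal constants.

### 2.1 Classical Tools

**Packing.** Let $\mathcal F$ have VC dimension $d\ge1$, let $\mu$ be a distribution, and let $\delta\in(0,1]$. Any subset of $\mathcal F$ with pairwise distances $\mu(f\ne g)\ge\delta$ has at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$ elements [Hau95]. Hence $\mathcal F$ has a partition into at most $(60/\delta)^d$ cells of diameter at most $\delta$.

**Experts.** With $K$ experts, Weighted Majority makes at most $3(L+\log K)$ mistakes if the best expert makes $L$. When $L=0$, Halving makes at most $\log K$ [LW94]. Hedge has expected regret at most $\sqrt{T\log K}$ to the best expert in hindsight, also against adaptive adversaries [CL06].

### 2.2 Adaptive Adversaries with a Fixed Benchmark

We use the protocol of [BK25]. In round $t\in[T]$, the adversary picks $\mu_t\in\mathcal U$ and a labeling function. The learner sees $x_t\sim\mu_t$, predicts $\hat y_t\in\{0,1\}$, possibly at random, and then sees the label $y_t$. An *oblivious* adversary makes all its choices in advance. An *adaptive* adversary may use the history of the earlier rounds.

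**Definition 1.** The minimax regret with a **fixed benchmark** is
$$\mathcal R^{\rm fx}_T(\mathcal F,\mathcal U):=\inf_{\mathcal L}\ \sup_{\mathcal A\text{ adaptive}}\ \sup_{f\in\mathcal F}\ \mathbb E\Big[\sum_{t=1}^T\mathbf 1[\hat y_t\ne y_t]-\mathbf 1[f(x_t)\ne y_t]\Big].$$
The realizable value $\mathcal R^{\rm fx,\star}_T$ restricts to adversaries that choose a target $f\in\mathcal F$ before the first round and always set $y_t=f(x_t)$.

Restricting to oblivious adversaries gives the values $\mathcal R^{\rm ob}_T$ and $\mathcal R^{\rm ob,\star}_T$ of [BK25]. Letting $f$ depend on the whole sequence gives their $\mathcal R^{\rm ad}_T$ and $\mathcal R^{\rm ad,\star}_T$. Thus
$$\mathcal R^{\rm ob,\star}_T\le\mathcal R^{\rm fx,\star}_T\le\mathcal R^{\rm ad,\star}_T.$$

A pair is *learnable* in a setting if the corresponding value is $o(T)$. Our realizable lower bounds use random targets and randomized adversaries. This is legitimate, since against a given learner that randomness can be fixed.

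## 3 Learnability with a Fixed Benchmark

For VC classes, oblivious learnability is equivalent to finiteness of the $\epsilon$-dimension for all $\epsilon>0$, in both the realizable and agnostic settings [BK25, Theorem 3]. This condition is no longer sufficient once the distributions are adaptive.

**Theorem 1.** There are a countable instance space, a countable class $\mathcal F$ of VC dimension 2, and a countable class $\mathcal U$ such that for all $T\ge2$,
$$\mathcal R^{\rm ob,\star}_T(\mathcal F,\mathcal U)\lesssim\log^2T\qquad\text{and}\qquad\mathcal R^{\rm fx,\star}_T(\mathcal F,\mathcal U)\ge\frac{T-1}2.$$

The proof is in Appendix A. For intuition, think of the target as a secret and of an instance as a claimed share of it. The label says whether the claim is true, and two independent true shares reveal the secret. An oblivious adversary therefore gives the target away almost at once.

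After one true share, an adaptive adversary can instead re-encode the remaining candidates as a new, smaller secret. Its next share is then a first share again, and cannot be told apart from a false one. An oblivious adversary cannot do this, because the right encoding depends on which share was drawn.

VC dimension 2 is the smallest for which this can happen.

**Proposition 2.** Let $\mathcal F$ have VC dimension 1, with a measurable tree ordering. A pair $(\mathcal F,\mathcal U)$ is learnable in the realizable setting with a fixed benchmark if and only if it is learnable for oblivious adversaries. One learner, which does not use $\mathcal U$, succeeds on all such pairs.

The proof, in Appendix C, is a short analysis of Algorithm 1 of [BK25].

## 4 The Price of Adaptivity for Finite Classes

**Lower Bound.** Each re-encoding divides the bit length of the secret by a constant, so a class of size $N$ supports about $\log\log N$ rounds. The construction can also gain a factor of the VC dimension and a factor of the oblivious mistake bound, both at once.

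**Theorem 3.** Let $d\ge2$ and $m,T\ge1$ be integers, and let $\log N\ge(md^2\log(8dT^3))^2$. There is a pair $(\mathcal F,\mathcal U)$ on a finite instance space, with $|\mathcal F|\le N$ and VC dimension at most $d$, such that
$$\mathcal R^{\rm ob,\star}_T(\mathcal F,\mathcal U)\le2m+1\qquad\text{and}\qquad\mathcal R^{\rm fx,\star}_T(\mathcal F,\mathcal U)\ge\frac13\min\Big(T,\ \frac{dm\log\log N}{8\log d}\Big).$$

**Upper Bound.** One might expect a more economical construction to approach the Halving bound $\log N$. The next result rules this out.

**Theorem 4.** Let $\mathcal F$ be finite with VC dimension $d\ge1$, let $\mathcal U$ be arbitrary, and let $T\ge2$. Put $\Lambda:=d\,(1+\mathcal R^{\rm ob,\star}_T(\mathcal F,\mathcal U))\log T$. Then
$$\mathcal R^{\rm fx,\star}_T(\mathcal F,\mathcal U)\lesssim\Lambda\,(\log\log|\mathcal F|+\log T),$$
$$\mathcal R^{\rm fx}_T(\mathcal F,\mathcal U)\lesssim\Lambda\log\log|\mathcal F|+\sqrt{\Lambda T\log T}.$$

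These theorems are proved in Appendices A and B. To compare them, write $\Gamma:=dm\log\log N$. Theorem 3 gives error rate $1/3$ for horizons up to $\Gamma/(8\log d)$. For every pair with the same parameters, Theorem 4 gives error rate at most $1/10$ once $T\ge C\Gamma\log^2\Gamma$, where $C$ is a universal constant. The horizon at which learning begins is thus determined up to logarithmic factors of that horizon.

We sketch the upper bound. Fix a prior on adversaries and targets, and let $\pi_t$ be the predictive law of $x_t$. An adviser who knows the target can keep a predictor accurate on every admissible measure of density at most $2^b$ relative to $\pi_t$, using $O(\Lambda b)$ bits in total.

Advice this short says little about the instances. Given the advice, the density of $x_t$ relative to $\pi_t$ exceeds $2^{b/2}$ in only $O(\Lambda)$ rounds. So the predictors for $b$ and $b/2$ disagree only $O(\Lambda)$ times. Starting from $b\approx\log|\mathcal F|$, at most about $\log\log|\mathcal F|$ halvings make the advice short enough to enumerate.

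## 5 Instantiations and Implications

### 5.1 Instances of Bounded Bit Length

If $\mathcal X=\{0,1\}^n$, the Sauer–Shelah lemma gives $\log|\mathcal F|\le d(n+1)$. Theorem 4 then yields the following.

**Corollary 5.** For a class of VC dimension $d\ge1$ on $\{0,1\}^n$, any $\mathcal U$, and $T\ge2$,
$$\mathcal R^{\rm fx,\star}_T\lesssim d\,(1+\mathcal R^{\rm ob,\star}_T)\log T\,\log(dnT).$$

No such bound holds for hindsight benchmarks. Take the complete $2T$-ary tree of depth $k$. Let $\mathcal F$ consist of the indicators of its root-to-leaf paths, and let $\mathcal U$ consist of the uniform distributions on the children of a node. Here $d=1$, and always predicting 0 shows that $\mathcal R^{\rm fx,\star}_T\le1/2$.

A hindsight adversary samples a child of its current node, labels it by a fair coin if it is new, and moves to it if the label is 1. These labels are realizable. In each of the first $\min(T,k)$ rounds, the instance is new with probability at least $1/2$. Hence $\mathcal R^{\rm ad,\star}_T\ge\min(T,k)/4$, where $k=\log|\mathcal F|/\log(2T)$.

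### 5.2 Optimistic Learning

A learner is *optimistic* for $\mathcal F$ if it learns every learnable pair $(\mathcal F,\mathcal U)$ without knowing $\mathcal U$. Proposition 2 carries the optimistic learner of [BK25] over to fixed targets at VC dimension 1. In this model, that is as far as it goes.

**Proposition 6.** Let $\mathcal F$ be the class of Theorem 1. For every learner, even one that knows the horizon, there is a class $\mathcal U'$ such that for all $T\ge2$:

1. $\mathcal R^{\rm fx,\star}_T(\mathcal F,\mathcal U')\lesssim\log^2T$;
2. the learner makes at least $(T-1)/2$ expected mistakes against some adaptive adversary for $\mathcal U'$ with a fixed target.

The proof is in Appendix C.

## 6 Conclusion

Adaptive adversaries with a fixed benchmark give a notion of learnability strictly between the two studied in [BK25]. For finite VC classes it is quantitatively close to the oblivious one, with a gap governed by $\log\log|\mathcal F|$. That gap is unbounded, which is why the oblivious characterization fails for infinite classes.

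Our bounds leave logarithmic factors in $T$ and $d$ undetermined. The learner of Theorem 4 also comes from a minimax argument and is not explicit.

**Open question 1:** *Which infinite pairs $(\mathcal F,\mathcal U)$ are learnable with a fixed benchmark?*

**Open question 2:** *Does a simple or oracle-efficient algorithm achieve the doubly logarithmic dependence on $|\mathcal F|$?*

## A Proofs of the Lower Bounds

### A.1 The Construction

Fix integers $d\ge2$ and $m,n\ge1$, and a power of two $q\ge4d$. Put $s:=d(d+1)/2$.

**Shares.** For $i\in[n]$, let $K_i$ be the field with $q^{s^{n-i}}$ elements. Let $\mathcal P_i$ be the set of symmetric polynomials $P(X,Y)$ over $K_i$ of degree less than $d$ in each variable, so that $|\mathcal P_i|=|K_i|^s$. The *share* of $P$ at a point $a\in K_i$ is the pair $(a,P(a,\cdot))$. We use three facts.

- **(S1)** Distinct polynomials have at most $d-1$ shares in common.
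- **(S2)** Any $d-1$ distinct shares of a polynomial are shares of exactly $|K_i|$ polynomials.
- **(S3)** If $P\ne P'$ and $a,a'$ are independent and uniform in $K_i$, then $P(a,a')=P'(a,a')$ with probability at most $2d/q$.

Fact (S1) follows by interpolation, and (S3) is the Schwartz–Zippel bound. For (S2), the elements of $\mathcal P_i$ that vanish identically at $X=a_1,\dots,a_{d-1}$ are exactly the scalar multiples of $\prod_k(X-a_k)(Y-a_k)$.

**Re-encoding.** Let $\Theta$ be a set of size $|\mathcal P_1|=q^{s^n}$. We build a tree with levels $1,\dots,n$. A node $v$ at level $i$ carries a set $\Theta_v\subseteq\Theta$ and a bijection $\theta\mapsto P^v_\theta$ from $\Theta_v$ to $\mathcal P_i$. The root carries $\Theta$.

For a set $A$ of shares, write
$$W(v,A):=\{\theta\in\Theta_v:\text{ every element of $A$ is a share of }P^v_\theta\}.$$
If $i<n$, the node $v$ has one child for each set $A$ of $d-1$ shares with $W(v,A)\neq\emptyset$. That child carries the set $W(v,A)$ and an arbitrary bijection to $\mathcal P_{i+1}$. Such a bijection exists because $|W(v,A)|=|K_i|=|\mathcal P_{i+1}|$ by (S2).

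**The Pair.** An instance is a tuple $x=(u,v,a,p)$. Here $u\in\Theta^{j-1}$ is a prefix for some $j\in[m]$, $v$ is a node, and $(a,p)$ is a share at the level of $v$. Put $S_x:=W(v,\{(a,p)\})$. The class $\mathcal F$ consists of the functions
$$f_{\boldsymbol\theta}(x):=\mathbf 1[(\theta_1,\dots,\theta_{j-1})=u\text{ and }\theta_j\in S_x],\qquad\boldsymbol\theta\in\Theta^m.$$
In particular, $\log|\mathcal F|\le ms^n\log q$.

For $\phi\in\Theta_v$, let $\mu_{u,v,\phi}$ be the law of $(u,v,a,P^v_\phi(a,\cdot))$ with $a$ uniform in the field of $v$. The class $\mathcal U$ consists of all these distributions.

**Lemma 7.** Let $x,x'$ be instances at distinct nodes $v,v'$, with $|S_x\cap S_{x'}|\ge2$. After possibly exchanging them, $v$ is an ancestor of $v'$, and the share of $x$ belongs to the set $A$ defining the child of $v$ on the path to $v'$. In particular, $S_{x'}\subseteq S_x$.

*Proof.* If neither node is an ancestor of the other, they descend from distinct children of some node $w$, defined by sets $A\ne A'$. Then $S_x\cap S_{x'}\subseteq W(w,A\cup A')$. Since $|A\cup A'|\ge d$, this set has at most one element by (S1).

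So we may assume that $v$ is an ancestor of $v'$. Then $S_x\cap S_{x'}\subseteq W(v,A\cup\{(a,p)\})$, where $(a,p)$ is the share of $x$. By (S1) again, $(a,p)\in A$. ∎

**Lemma 8.** The VC dimension of $\mathcal F$ is at most $d$.

*Proof.* Suppose that $d+1\ge3$ instances are shattered. For two instances with different prefixes, the sets of functions labeling them 1 are nested or disjoint. So all the instances have the same prefix.

For any two of them, $S_x$ and $S_{x'}$ are not nested. A third instance splits $S_x\cap S_{x'}$, so this intersection has at least two elements. By Lemma 7, all the instances are at the same node.

Their $d+1$ shares are distinct, and the all-ones labeling makes them shares of one polynomial. By (S1), the first $d$ shares determine that polynomial. The labeling $(1,\dots,1,0)$ is therefore impossible. ∎

### A.2 Oblivious Adversaries

**Lemma 9.** If $q\ge4dT^3$, then $\mathcal R^{\rm ob,\star}_T(\mathcal F,\mathcal U)\le2m+1$.

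*Proof.* Run a separate copy of the following rule on the instances of each prefix $u$.

1. Predict 0 until the first positive instance $x^\circ=(u,v^\circ,a^\circ,p^\circ)$.
2. Afterwards, on $(u,v,a,p)$, predict $\mathbf 1[p(a^\circ)=p^\circ(a)]$ if $v=v^\circ$, and predict 0 otherwise.
3. Once a positive instance $x'$ appears at a node other than $v^\circ$, pick $\hat\theta\in S_{x^\circ}\cap S_{x'}$. From then on, predict $\mathbf 1[\hat\theta\in S_x]$.

Fix an oblivious adversary and its target. A copy whose prefix disagrees with the target sees only the label 0 and never errs. There are $m$ other copies. For any one of them, let $\theta$ be the coordinate of the target that follows its prefix $u$.

Consider rounds $t<t'$ handled by this copy, with distributions $\mu_{u,v,\phi}$ and $\mu_{u,v',\phi'}$ and sampled points $a_t,a_{t'}$. Call the pair of rounds *bad* in either of two cases:

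- $v=v'$, $\theta\in\Theta_v$, $\phi'\ne\theta$, and $P^v_{\phi'}(a_{t'},a_t)=P^v_\theta(a_{t'},a_t)$;
- $v\ne v'$ and $|S_{x_t}\cap S_{x_{t'}}|\ge2$.

By obliviousness, $v,v',\phi'$ are deterministic, while $a_t,a_{t'}$ are independent and uniform. The first case has probability at most $2d/q$ by (S3). By Lemma 7, the second requires the point sampled at the ancestor node to fall in a fixed set of size $d-1$. It therefore has probability at most $d/q$. Over all copies, a bad pair exists with probability at most $dT^2/q\le1/T$.

Suppose there is no bad pair, and consider an instance drawn from $\mu_{u,v^\circ,\phi'}$ in step 2. We have $p(a^\circ)=P^{v^\circ}_{\phi'}(a,a^\circ)$. Since $x^\circ$ is positive, symmetry gives $p^\circ(a)=P^{v^\circ}_\theta(a,a^\circ)$. If $\phi'=\theta$, the prediction and the label are both 1. Otherwise these two values differ, and the prediction and the label are both 0.

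In step 3, $S_{x^\circ}\cap S_{x'}=\{\theta\}$. Hence each of the $m$ copies errs only on $x^\circ$ and $x'$. The event that a bad pair exists adds at most 1 to the expected number of mistakes. ∎

### A.3 Adaptive Adversaries

**Lemma 10.** Let $q\ge4dT^3$ and $R:=\min(T,mn(d-1))$. Then $\mathcal R^{\rm fx,\star}_T(\mathcal F,\mathcal U)\ge R/2-1/8$.

*Proof.* Draw the target $\boldsymbol\theta$ uniformly from $\Theta^m$ before the game. The adversary's state consists of a prefix $u=(\theta_1,\dots,\theta_{j-1})$, a node $v$, and a set $A$ of at most $d-2$ shares with $\theta_j\in W(v,A)$. It starts with $j=1$, at the root, with $A=\emptyset$. In round $t$ it tosses a fair coin $\gamma_t$.

- If $\gamma_t=0$, it draws a fresh uniform $\phi\in W(v,A)$, plays $\mu_{u,v,\phi}$, and keeps its state.
- If $\gamma_t=1$, it plays $\mu_{u,v,\theta_j}$ and adds the sampled share to $A$.

When $|A|$ reaches $d-1$, the adversary moves to the corresponding child and empties $A$. At level $n$, it instead appends $\theta_j$ to $u$, returns to the root, and empties $A$. Each round adds at most one share, so the procedure lasts at least $R$ rounds. Afterwards the distributions are arbitrary. Labels are always given by $f_{\boldsymbol\theta}$.

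Condition on the earlier instances and coins, and on the current state. We claim that $(\theta_j,\dots,\theta_m)$ is then uniform on $W(v,A)\times\Theta^{m-j}$. This holds initially. A round with $\gamma_t=0$ is conditionally independent of the target. A round with $\gamma_t=1$ conditions $\theta_j$ on exactly the share added to $A$. Moving to a child leaves the set of candidates unchanged, and revealing $\theta_j$ leaves the later coordinates uniform. The claim follows by induction.

Consequently, $x_t$ has the same conditional law for both values of $\gamma_t$. A learner that receives the earlier coins in place of the earlier labels therefore mispredicts $\gamma_t$ with probability exactly $1/2$.

If $\gamma_t=1$, the label is 1. If $\gamma_t=0$, the label is 0 unless $\phi$ and $\theta_j$ have the same share at the sampled point. Since $|W(v,A)|\ge q$ by (S2), this exception has probability at most $1/q+(d-1)/q$ by (S1). So labels and coins agree in all $R$ rounds except with probability at most $Td/(2q)$. The expected number of mistakes is at least
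$$\frac R2-\frac{T^2d}{2q}\ge\frac R2-\frac18.\qquad\blacksquare$$

### A.4 Proofs of Theorems 1 and 3

*Proof of Theorem 3.* Choose a power of two $q\in[4dT^3,8dT^3]$. Let $n$ be the largest integer with $ms^n\log q\le\log N$. The assumption on $N$ and the inequality $s\le d^2$ give
$$s^{n+1}>\frac{\log N}{m\log q}\ge s\sqrt{\log N}.$$
Hence $n\ge1$ and $n\ge\log\log N/(4\log d)$. Apply Lemmas 8–10, using $d-1\ge d/2$ and $R/2-1/8\ge R/3$. ∎

*Proof of Theorem 1.* For $n\ge1$, let $(\mathcal F_n,\mathcal U_n)$ be the pair above with $d=2$, $m=1$, $n$ levels, and $q_n:=2^{3^{n+1}}\ge8n^3$. Note that
$$\log|\mathcal F_n|\le3^n\log q_n\le\log^2q_n.$$

Take the disjoint union of the instance spaces and extend each function by zero. Set $\mathcal F:=\bigcup_n\mathcal F_n$ and $\mathcal U:=\bigcup_n\mathcal U_n$. No function is positive on two components, so the VC dimension is at most 2. Lemma 10 applied to component $n=T$ gives the lower bound.

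Against oblivious adversaries, predict 0 until the first positive label, which reveals the component $n$ of the target. Outside this component, continue to predict 0. If $q_n\ge8T^3$, continue with the rule of Lemma 9, for at most 3 expected mistakes in total. Otherwise run Halving on $\mathcal F_n$, for at most $1+\log^2(8T^3)$ mistakes.

By Proposition 2, the VC dimension is exactly 2. ∎

## B Proof of the Upper Bound

### B.1 Preliminaries

Call two instances equivalent if every $f\in\mathcal F$ takes the same value on both. There are finitely many equivalence classes, which we call *atoms*.

Let $\mathcal C$ be the convex hull of the distributions that $\mathcal U$ induces on atoms. Being convex and finite-dimensional, $\mathcal C$ contains every mixture of its elements. Let $\mathcal N$ be the set of nonnegative measures $\nu$ on atoms with $\nu\le\mu$ for some $\mu\in\mathcal C$.

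**Definition 2.** An **$\epsilon$-separating tree** for $V\subseteq\mathcal F$ is a finite binary tree whose leaves are labeled by elements of $V$. Each inner node $v$ has two children and carries a pair $(\nu_v,c_v)\in\mathcal N\times\mathcal F$ such that

1. $\nu_v(g\ne c_v)\le\epsilon$ for every leaf $g$ of its left subtree;
2. $\nu_v(g\ne c_v)\ge2\epsilon$ for every leaf $g$ of its right subtree.

Distinct leaves have distinct labels, so only finitely many shapes occur. Any nonempty set of leaves *induces* a separating tree: delete the other branches and suppress the nodes left with one child. This does not increase the depth of any remaining leaf. A tree is *perfect* if all its leaves have the same depth.

Write $M:=\mathcal R^{\rm ob,\star}_T(\mathcal F,\mathcal U)$ and $D:=\lfloor2M\log T\rfloor+5$, so that $dD\lesssim\Lambda$. If $dD>T$, Theorem 4 is trivial. Otherwise put $k:=\lfloor T/D\rfloor\ge1$ and $\epsilon:=80/k$. Then
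$$1\le\epsilon T\le160D.\tag{1}$$

**Lemma 11.** There is no perfect $\epsilon$-separating tree for $\mathcal F$ of depth $D$ or more.

*Proof.* A deeper perfect tree induces one of depth $D$, so suppose one of depth $D$ exists. Choose a uniform path $\beta\in\{0,1\}^D$, and let its leaf $g$ be the target.

Play $D$ blocks of $k$ rounds, followed by arbitrary rounds. In block $j$, let $v$ be the node reached by $\beta_{<j}$. Draw the instances independently from a finite mixture $\mu_v$ of elements of $\mathcal U$ that dominates $\nu_v$ on atoms. This is a mixture of oblivious realizable adversaries. Hence the Bayes error probabilities $p_t$ for predicting $y_t$ from $(x_{\le t},y_{<t})$ satisfy $\sum_tp_t\le M$.

For the analysis, mark each instance independently with probability $\nu_v(\alpha)/\mu_v(\alpha)$, where $\alpha$ is its atom. Given $g$, the number of marked instances in block $j$ with $y_t\ne c_v(x_t)$ is binomial with parameters $k$ and $\nu_v(g\ne c_v)$. By Chebyshev's inequality, comparing this number with $3\epsilon k/2$ recovers $\beta_j$ with error probability at most $8/(\epsilon k)=1/10$.

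Now reveal the instances, marks and labels in order, and reveal $\beta_j$ at the end of block $j$. The conditional entropy of $\beta$ falls from $D$ to 0. Writing $H_2$ for the binary entropy, we bound each decrease.

- An instance and its mark contribute nothing. Given everything revealed earlier, which includes $\beta_{<j}$, they are independent of $\beta$.
- The label $y_t$ contributes at most $H(y_t\mid x_{\le t},y_{<t})\le H_2(p_t)\le p_t\log T+2/T$. The last step bounds entropy by the cross-entropy with a Bernoulli$(1/T)$ variable.
- The bit $\beta_j$ contributes at most $H_2(1/10)<1/2$, by Fano's inequality.

Thus $D\le M\log T+2+D/2$, contradicting the choice of $D$. ∎

### B.2 A Predictor with Few Updates

Give a leaf at depth $\ell$ the weight $(8/9)^\ell$. For nonempty $V\subseteq\mathcal F$, let $\Psi(V)\ge1$ be the largest total leaf weight of an $\epsilon$-separating tree for $V$. Fix a maximizing tree, and let $h_V$ be the weighted majority vote of its leaves.

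**Lemma 12.** We have $\Psi(\mathcal F)\le8^D$. Further, let $f\in\mathcal F$, let $\nu\in\mathcal N$, and let $\emptyset\ne V'\subseteq V$ satisfy $\nu(g\ne f)\le\epsilon$ for all $g\in V'$. Then:

1. $\nu(h_{V'}\ne f)\le2\epsilon$;
2. if $\nu(h_V\ne f)>8\epsilon$, then $\Psi(V')\le\frac78\Psi(V)$.

*Proof.* Define the rank of a tree as the largest depth of a perfect tree induced by some of its leaves. We show by induction on the tree that rank $r$ implies weight at most $8^r$. This is clear for a single leaf.

Otherwise, let the two subtrees have ranks $r_1\ge r_2$. If $r_1>r_2$, the weight is at most $\frac89(8^{r_1}+8^{r_1-1})=8^{r_1}\le 8^r$. If $r_1=r_2$, then $r\ge r_1+1$ and the weight is at most $2\cdot8^{r_1}\le8^r$. Lemma 11 now gives $\Psi(\mathcal F)\le8^D$.

Wherever a majority vote errs, at least half of the weight errs. Markov's inequality therefore gives item 1.

For item 2, consider the maximizing tree for $V$, and call a leaf $g$ *far* if $\nu(g\ne f)\ge2\epsilon$. Suppose the far leaves carry less than a quarter of the weight. Then wherever $h_V\ne f$, leaves that are not far and carry at least a quarter of the weight also differ from $f$. Markov's inequality gives $\nu(h_V\ne f)\le4\cdot2\epsilon$, contrary to the assumption.

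So the far leaves induce a tree of weight at least $\Psi(V)/4$. Take it as the right subtree of a new root carrying $(\nu,f)$, and take a maximizing tree for $V'$ as the left subtree. The result is $\epsilon$-separating for $V$. Hence
$$\Psi(V)\ge\tfrac89\big(\Psi(V')+\tfrac14\Psi(V)\big),$$
which is item 2. ∎

### B.3 Proof of Theorem 4

**Reduction to a Prior.** We use learners that observe only the atom of each instance, and from now on $x_t$ denotes that atom. There are finitely many deterministic learners of this kind. By the minimax theorem, it suffices to fix a finitely supported prior on pairs $(\mathcal A,f)$ and find a learner with small average regret to $f$. In the realizable case, $f$ is the target of $\mathcal A$.

Let $\mathcal H_t:=(x_\tau,\hat y_\tau,y_\tau)_{\tau<t}$, and let $\pi_t$ be the law of $x_t$ given $\mathcal H_t$. As a function of $\mathcal H_t$, this law does not depend on the learner's rule. Indeed, the probability that the learner makes the recorded predictions is a function of $\mathcal H_t$, and it cancels in Bayes' formula. The learner may therefore use $\pi_t$.

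**Advice.** Put $b_0:=3+\lceil\log T\rceil$ and $b_i:=2^ib_0$. Let $J$ be the least index with $b_J\ge\log|\mathcal F|$, so that $J\le\log\log|\mathcal F|$.

For each round $t$ and level $i\in\{0,\dots,J\}$, partition $\mathcal F$ into cells of $\pi_t$-diameter at most $2^{-b_i}/T$. By (1), this diameter is at most $2^{-b_i}\epsilon$. By the packing bound, $(60T2^{b_i})^d\le2^{3db_i}$ cells suffice. We choose and number the cells as a function of $\mathcal H_t$.

An adviser who knows $f$ maintains a set $V^i$ for each level, initially $\mathcal F$. Before $x_t$ is drawn, it checks whether
$$\nu(h_{V^i}\ne f)>8\epsilon\quad\text{for some }\nu\in\mathcal N\text{ with }\nu\le2^{b_i}\pi_t.$$
If so, its message $z^i_t$ is the number of the cell containing $f$, and it intersects $V^i$ with that cell. Otherwise $z^i_t$ is blank.

Let $h^i_t$ be $h_{V^i}$ after this step. The message $z_t^i$ is a function of $(f,\mathcal H_t)$, and the predictor $h_t^i$ is a function of $(\mathcal H_t,z^i_{\le t})$.

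The set $V^i$ always contains $f$. Also, every $g$ in the cell of $f$ satisfies $\nu(g\ne f)\le\epsilon$ for all $\nu\le2^{b_i}\pi_t$. By item 1 of Lemma 12, whether or not an update occurs,
$$\nu(h^i_t\ne f)\le8\epsilon\qquad\text{for all }\nu\in\mathcal N\text{ with }\nu\le2^{b_i}\pi_t.\tag{2}$$

By item 2, each level has at most $\log_{8/7}8^D\le16D$ non-blank messages. So the string $z^i=(z^i_t)_{t\le T}$ lies in a fixed set $\mathcal Z_i$ with
$$\log|\mathcal Z_i|\le16D\log(1+T2^{3db_i})\le64\,dDb_i.\tag{3}$$

We add a level $J+1$ whose only message, sent before the first round, is $f$ itself. We set $h^{J+1}_t:=f$. Since $\log|\mathcal F|\le b_J$, both (2) and the bound $\log|\mathcal Z_i|\le64dDb_i$ hold at this level too.

**Comparing Consecutive Levels.** Fix $i\in[J+1]$. Write $b:=b_{i-1}$, $Z_t:=(z^i_{\le t},z^{i-1}_{\le t})$ and $Z:=Z_T$. Let $\nu_t$ be the law of $x_t$ given $(\mathcal H_t,Z_t)$.

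Because $f$ is drawn before the game, $(\mathcal H_t,Z_t)$ is determined before $x_t$ is sampled from $\mu_t\in\mathcal U$. Hence $\nu_t\in\mathcal C$. This step is what requires a fixed benchmark.

Since $Z_t$ is a function of $Z$, the chain rule for mutual information and (3) give
$$\sum_t\mathbb E\,\mathrm{KL}(\nu_t\|\pi_t)=\sum_tI(Z_t;x_t\mid\mathcal H_t)\le\sum_tI(Z;x_t\mid\mathcal H_t)\le H(Z)\le192\,dDb.\tag{4}$$

Let $B_t$ be the set of atoms $\alpha$ with $\nu_t(\alpha)>2^b\pi_t(\alpha)$. In the identity
$$\mathrm{KL}(\nu_t\|\pi_t)=\sum_\alpha\Big(\nu_t(\alpha)\log\frac{\nu_t(\alpha)}{\pi_t(\alpha)}-(\nu_t(\alpha)-\pi_t(\alpha))\log e\Big),$$
every term is nonnegative. A term with $\alpha\in B_t$ is at least $\nu_t(\alpha)(b-\log e)\ge\nu_t(\alpha)b/2$, because $b\ge4$. So (4) implies
$$\sum_t\mathbb E\,\nu_t(B_t)\le384\,dD.\tag{5}$$

Let $\nu'_t$ be the restriction of $\nu_t$ to the complement of $B_t$. It belongs to $\mathcal N$ and is at most $2^b\pi_t$, so (2) applies to it at both levels $i$ and $i-1$. The triangle inequality through $f$ gives $\nu'_t(h^i_t\ne h^{i-1}_t)\le16\epsilon$.

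Both predictors are functions of $(\mathcal H_t,Z_t)$. Using (5) and (1), we obtain
$$\sum_t\mathbb P\big(h^i_t(x_t)\ne h^{i-1}_t(x_t)\big)=\sum_t\mathbb E\,\nu_t(h^i_t\ne h^{i-1}_t)\le16\epsilon T+384\,dD\lesssim dD.$$
Summing over the levels yields
$$\mathbb E\sum_t\mathbf 1[h^0_t(x_t)\ne f(x_t)]\lesssim dD\,(1+\log\log|\mathcal F|).\tag{6}$$

**Removing the Advice.** Each string in $\mathcal Z_0$ defines an expert. The expert performs the level-0 updates prescribed by its string and predicts with $h_{V^0}$. If a cell number is invalid or its set becomes empty, it predicts 0.

These experts use only the observed history, and $\log|\mathcal Z_0|\lesssim dD\log T$ by (3). On every realization, one of them predicts $h^0_t(x_t)$ in all rounds.

In the realizable case, Weighted Majority and (6) give $O(dD(\log\log|\mathcal F|+\log T))$ expected mistakes. In the agnostic case, Hedge and (6) give expected regret to $f$ of order
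$$dD(1+\log\log|\mathcal F|)+\sqrt{dDT\log T}.$$
Since $dD\le T$ and $dD\lesssim\Lambda$, both bounds of Theorem 4 follow. ∎

## C Proofs for VC Dimension 1 and Optimistic Learning

*Proof of Proposition 2.* One direction follows from $\mathcal R^{\rm ob,\star}_T\le\mathcal R^{\rm fx,\star}_T$.

For the other, recall that after a relabeling there is a tree ordering $\preceq$ for which each set $\{f=1\}$ is a totally ordered initial segment [Ben15]. Adjoin a formal least element $w_0$. By [BK25, Proposition 14], oblivious learnability is equivalent to the following. For each $\epsilon>0$, there is a finite bound $\mathrm{Tdim}(\epsilon)$ on the length $k$ of a chain $w_0\prec w_1\prec\dots\prec w_k$ in which every interval $(w_{l-1},w_l]$ satisfies $\sup_{\mu\in\mathcal U}\mu((w_{l-1},w_l])\ge\epsilon$.

Algorithm 1 of [BK25] predicts $\mathbf 1[x_t\preceq z_t]$, where $z_t$ is the largest earlier positive instance, or $w_0$ if there is none. With target $f$, it errs exactly on $E_t:=\{x\succ z_t:f(x)=1\}$. Put $p_t:=\mu_t(E_t)$. Since $f$ is fixed, $p_t$ is the conditional probability of a mistake.

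Call round $t$ a *jump* if $x_t\in E_t$ and $\mu_t((z_t,x_t])\ge\epsilon$. The instances of the jumps form a chain as above, so there are at most $\mathrm{Tdim}(\epsilon)$ jumps.

Given the past and $x_t\in E_t$, the variable $\mu_t((z_t,x_t])/p_t\in[0,1]$ has mean at least $1/2$, by symmetry between two independent draws from a totally ordered set. It is therefore at least $1/4$ with probability at least $1/3$. So whenever $p_t\ge4\epsilon$, a jump has conditional probability at least $p_t/3$.

The expected number of mistakes is thus at most $4\epsilon T+3\,\mathrm{Tdim}(\epsilon)$ for every $\epsilon>0$, which is $o(T)$. ∎

*Proof of Proposition 6.* Fix a learner. For each $n$, the proof of Lemma 10 provides a target $\theta^{(n)}$ in component $n$ on which the learner makes at least $(n-1)/2$ expected mistakes at horizon $n$.

Since $d=2$, the set $A$ in that proof is empty at the start of every round. Omitting the empty prefix, the adversary therefore needs only the distributions
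$$\mu_{v,\theta^{(n)}}\quad\text{and}\quad\bar\mu_v:=\frac1{|\Theta_v|}\sum_{\phi\in\Theta_v}\mu_{v,\phi},\qquad\text{for nodes $v$ with }\theta^{(n)}\in\Theta_v.$$
Let $\mathcal U'$ collect these distributions over all $n$. This proves item 2.

By (S1), each $\theta\ne\theta^{(n)}$ in component $n$ satisfies $\mu(f_\theta=1)\le2/q_n$ for all $\mu\in\mathcal U'$. A learner that knows $\mathcal U'$ predicts 0 until a positive label reveals the component $n$ of the target.

If $q_n\ge T$, it then runs Weighted Majority on the two experts $0$ and $f_{\theta^{(n)}}$. For any fixed target, one of these makes at most $2T/q_n\le2$ expected mistakes. If $q_n<T$, it runs Halving on $\mathcal F_n$, which makes at most $\log^2T$ mistakes. This proves item 1. ∎
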